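# ON THE BEST DIMENSION-FREE RATE OF DETERMINISTIC PARAMETRICAL PROCEDURES FOR BILINEAR FRACTIONAL MAX-MIN PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In this paper we determine how far the parametrical procedure of Ţigan [18] can be accelerated on bilinear fractional max-min problems, uniformly in the number of variables. That procedure finds the value $V=\max_x\min_y f/g$ by solving a sequence of auxiliary problems $\max_x\min_y(f-tg)$, each of which is a linear program.

For a single ratio it reduces to Dinkelbach's method [8], which converges superlinearly [16]. In that case Wang, Chen and Xia [19] recently proved that, without smoothness assumptions, the least worst-case error after $n$ auxiliary problems lies between $(c/n)^n$ and $(C/n)^n$. Their upper bound uses the concavity of the optimal value function. For max-min problems this function is in general neither concave nor convex, and the procedure converges only linearly [6]. Normalized, interval-type and dual variants are known [7], [5], [4], [2], with faster convergence on individual problems under supplementary hypotheses. We know of no published superlinear bound for max-min problems that is uniform in the dimension, nor of a matching lower bound.

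We consider problems with $V\in[0,1]$ and $g\ge1$, whose denominator has size at most $\kappa>1$ when measured through a Banach space $Z$. Let $E_n(Z,\kappa)$ be the least worst-case error of a deterministic procedure that solves $n$ auxiliary problems. These may be reweighted by means of earlier solutions, but the numerator is accessible only through the auxiliary problems and the points they return. Our main result is that, for $1<p<\infty$,

$$E_n(\ell_p,\kappa)=\left(\frac{\frac{\pi}{2}K_p(\kappa-1)+o(1)}{\ln n}\right)^{n},\qquad K_p=\cot\frac{\pi}{2\max(p,p')},\tag{1.1}$$

where $p'=p/(p-1)$. The number $K_p$ is the norm of the Hilbert transform on $L_p$, and $K_2=1$. Hence $(1+o(1))\ln(1/\varepsilon)/\ln\ln\ln(1/\varepsilon)$ auxiliary problems are necessary and sufficient for accuracy $\varepsilon$. We also show that $E_n(Z,\kappa)$ decreases superlinearly exactly when $Z$ is super-reflexive. For every other space it equals $\frac12\left(\frac{\kappa-1}{2\kappa}\right)^n$.

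Section 2 defines the problems and the admissible procedures. In Section 3 we show that oscillations of the optimal value function force a triangular pattern, called a ladder, in the denominator.

Section 4 gives a procedure that is fast when there are no long ladders. Section 5 shows that a triangular denominator slows down every admissible procedure.

Formula (1.1) is proved in Section 6, and arbitrary spaces are treated in Section 7.

**2. Problems, Procedures and Notation.** Let $X$ and $Y$ be nonempty polytopes of any dimensions. Let $f,g:X\times Y\to R$ be affine in each variable, with $g>0$. We study the following problem.

*BFM.* Find
$$V=\max_{x\in X}\min_{y\in Y}\frac{f(x,y)}{g(x,y)}.$$

Put $q_t=f-tg$. The auxiliary problem of [18] is:

*PA(t).* Find
$$F(t)=\max_{x\in X}\min_{y\in Y}q_t(x,y).$$

Throughout, $Z\ne\{0\}$ is a real Banach space and $\kappa>1$.

**Definition 2.1.** *A problem BFM belongs to the class $\mathcal B(Z,\kappa)$ iff $V\in[0,1]$, $g\ge1$, and there are maps $u:X\to Z$, $v:Y\to Z^*$ such that*
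$$g(x,y)=\langle u(x),v(y)\rangle,\qquad \|u(x)\|\le1,\qquad\|v(y)\|\le\kappa\quad\text{for all }x,y.\tag{2.1}$$

In particular $1\le g\le\kappa$. For $Z=\ell_\infty$ nothing more is required of $g$: take for $u(x)$ the values of $g(x,\cdot)/\kappa$ at the vertices of $Y$, and for $v(y)/\kappa$ convex weights representing $y$. After scaling, this is hypothesis (5.15) of [18].

For $Z=\ell_p$, write $g(x,y)=\langle G\hat x,\hat y\rangle$, where $\hat x=(x,1)$ and $\hat y=(y,1)$. Then (2.1) follows from the usual bound on the data,
$$\|G\|_{p\to p}\,\max_X\|\hat x\|_p\,\max_Y\|\hat y\|_{p'}\le\kappa .$$

**Definition 2.2.** *A procedure is a deterministic rule of the following kind. It is given $X$, $Y$, $g$ and a starting pair $(x_0,y_0)$. After $k$ calls it holds pairs $(x_i,y_i)$, $0\le i\le k$, and it knows the affine maps*
$$a_k(x)=\big(f(x,y_i),g(x,y_i)\big)_{i\le k},\qquad b_k(y)=\big(f(x_i,y),g(x_i,y)\big)_{i\le k}.$$
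*In the next call it chooses $t\in R$ and a continuous real function $\Psi$ on $R\times a_k(X)\times b_k(Y)$. It receives the value and an optimal solution $(x_{k+1},y_{k+1})$ of*
$$\max_{x\in X}\min_{y\in Y}\Psi\big(q_t(x,y),a_k(x),b_k(y)\big).\tag{2.2}$$
*This solution is a saddle point whenever one exists. The procedure has no other information about $f$. It ends by giving an estimate $\hat V$.*

As in [18], a pair is an optimal solution when its first component attains the outer maximum and its second attains the corresponding inner minimum.

The objectives allowed in (2.2) include $q_t$ itself, the normalized objective $q_t(x,y)/g(x_k,y)$ of [7], and the single ratios $f(x_k,y)/g(x_k,y)$ and $f(x,y_k)/g(x,y_k)$ of the primal and dual methods [18], [2].

**Definition 2.3.** *$E_n(Z,\kappa)$ is the infimum, over procedures making at most $n$ calls, of the supremum of $|\hat V-V|$ over all problems in $\mathcal B(Z,\kappa)$, all starting pairs and all admissible answers.*

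Our lower bounds hold for all these procedures. Our upper bounds use only values of $F$.

*Remark 2.1.* Algorithm 1 of [18] is only linearly convergent in every class $\mathcal B(Z,\kappa)$. Take $X=[0,\kappa]$, $Y=[0,1]$, $g=1+(\kappa-1)y$ and $f=g+x(1-2y)$. Then $\min_y f/g=1-x/\kappa$, so $V=1$. For $t\in[0,1]$ the problem $PA(t)$ gives $x=(\kappa-1)(1-t)/2$. Each iteration therefore multiplies the error by $(\kappa-1)/(2\kappa)$.

**3. The Optimal Value Function and Ladders.** In this section and the next we assume that $1\le g\le\kappa$ and $V\in[0,1]$. By the minimax theorem, $q_t$ has a saddle point $(x(t),y(t))$. By [18, Theorem 3.2], $F(V)=0$. For $t\ne t'$ and $t\ne V$ put
$$\sigma(t,t')=\frac{F(t)-F(t')}{t'-t},\qquad s(t)=\sigma(t,V)=\frac{F(t)}{V-t}.$$

We begin with the standard inequality behind the marginal value theorem of Mills [13].

LEMMA 3.1. *If $t<t'$, then*
$$g(x(t'),y(t))\le\sigma(t,t')\le g(x(t),y(t')).\tag{3.1}$$
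*In particular, $\sigma$ and $s$ take values in $[1,\kappa]$, and*
$$|V-t|\le|F(t)|\le\kappa|V-t|.\tag{3.2}$$

*Proof.* At the pair $(x(t),y(t'))$ we have $q_t\ge F(t)$ and $q_{t'}\le F(t')$. Subtraction gives the right inequality in (3.1). At the pair $(x(t'),y(t))$ both inequalities are reversed, which gives the left one.

**Definition 3.1.** *A ladder of length $m$ and gap $\Delta>0$ consists of points $x^1,\dots,x^m\in X$ and $y^1,\dots,y^m\in Y$ such that, for some real $\mu$,*
$$g(x^i,y^j)\ge\mu+\Delta\ \text{ if } i<j,\qquad g(x^i,y^j)\le\mu\ \text{ if } i\ge j.$$

Such patterns occur in James's work on reflexivity [11]. Under the name of threshold dimension, they have also been used to analyse best-response algorithms for games [1].

LEMMA 3.2. *Let $t_1,\dots,t_{2m}$ lie strictly on the same side of $V$, with $|V-t_{k+1}|\le\lambda|V-t_k|$ for some $\lambda<1$. Suppose that $s(t_k)\le\underline s$ for odd $k$ and $s(t_k)\ge\overline s$ for even $k$. If $\Delta=\overline s-\underline s-2\kappa\lambda>0$, then there is a ladder of length $m$ and gap $\Delta$.*

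*Proof.* Let $k<l$ and $\lambda'=(V-t_l)/(V-t_k)\in(0,\lambda]$. Then
$$s(t_k)=(1-\lambda')\sigma(t_k,t_l)+\lambda's(t_l),$$
whence $|\sigma(t_k,t_l)-s(t_k)|\le\kappa\lambda$.

If the points lie to the left of $V$, then $t_k<t_l$, and (3.1) gives
$$g(x(t_k),y(t_l))\ge s(t_k)-\kappa\lambda,\qquad g(x(t_l),y(t_k))\le s(t_k)+\kappa\lambda .$$
So $x^i=x(t_{2i})$ and $y^j=y(t_{2j-1})$ form a ladder with $\mu=\underline s+\kappa\lambda$.

If the points lie to the right of $V$, then
$$g(x(t_l),y(t_k))\ge s(t_k)-\kappa\lambda,\qquad g(x(t_k),y(t_l))\le s(t_k)+\kappa\lambda .$$
In this case take $x^i=x(t_{2(m-i)+1})$ and $y^j=y(t_{2(m-j)+2})$, with the same $\mu$.

**4. A Parametrical Procedure with Trial Slopes.** If $s(t)$ were known, one step would give $V=t+F(t)/s(t)$. The following algorithm guesses one slope for each side of $V$ and keeps the guess as long as it works.

Fix $0<\theta\le1/(5\kappa^4)$ and let
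$$\Sigma=\{1+i\theta^2:i=0,1,2,\dots\}\cap[1,\kappa].$$
Then $|\Sigma|\le\kappa\theta^{-2}$. Arrange the pairs $(c^-,c^+)\in\Sigma\times\Sigma$ in a cyclic order.

**Algorithm A**

*Step 1.* Put $t:=0$, compute $F(t)$, and take any pair $(c^-,c^+)$.

*Step 2.* Begin a new *phase* by putting $B:=\kappa|F(t)|$.

*Step 3.* Let $c=c^-$ if $F(t)>0$, and $c=c^+$ otherwise. Put $t':=t+F(t)/c$ and $B:=\theta B$. Compute $F(t')$.

*Step 4.* i) If $|F(t')|\le\min(B,\kappa\theta|F(t)|)$, *accept* the step: put $t:=t'$ and go to Step 3.

ii) Otherwise *reject* it: keep $t$, pass to the next pair $(c^-,c^+)$, and go to Step 2.

The algorithm returns the current $t$ as soon as $F(t)=0$, or when the $n$-th value of $F$ has been processed.

THEOREM 4.1. *Suppose that there is no ladder of length $m$ and gap $2\theta-5\kappa^4\theta^2$. Then the point returned by Algorithm A satisfies*
$$|V-t|\le|F(t)|\le\kappa\,(\kappa/\theta)^{N}\,\theta^{\,n},\qquad N=12\kappa^3\theta^{-6}m.\tag{4.1}$$

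*Proof.* We may assume that no zero of $F$ is met. The *points* of a phase are its initial point and the points accepted during it.

In Step 3 we have $V-t'=(V-t)(1-s(t)/c)$, with $c\ge1$. Hence $|s(t)-c|\le\theta$ implies $|V-t'|\le\theta|V-t|$. Suppose that $|s(t)-c|\le\theta$ at all points of a phase beginning at $t^\circ$. By (3.2), the $r$-th trial of this phase satisfies
$$|F(t')|\le\kappa\theta|F(t)|,\qquad|F(t')|\le\kappa\theta^r|F(t^\circ)|=B.$$
So such a phase cannot end in a rejection.

Divide the phases that end in a rejection into consecutive *rounds* of $|\Sigma|^2$ phases, disregarding an incomplete last round. Every pair $(c^-,c^+)$ is used in every round.

We claim that each round has two points on the same side of $V$ whose values of $s$ differ by more than $2\theta-2\theta^2$. Otherwise, on each side, round the midpoint of the range of these values down to $\Sigma$; on a side without points take any element of $\Sigma$. The resulting pair satisfies $|s(t)-c|\le\theta$ at all points of the round. The phase using it could not end in a rejection, which proves the claim.

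Fix two such points in each round. Let $c_0$ be the smaller of their two values of $s$, rounded down to $\Sigma$. Then one point satisfies the first, and the other the second, of the inequalities
$$s\le c_0+\theta^2,\qquad s\ge c_0+2\theta-2\theta^2.\tag{4.2}$$
The *type* of a round consists of $c_0$, the side of $V$, and the number of the round modulo 3. There are at most $6|\Sigma|$ types.

Suppose that $2m$ rounds have the same type. From these rounds, in order, choose points $t_1,\dots,t_{2m}$ satisfying alternately the first and the second inequality in (4.2). Every round has two distinct points, so it contains an accepted step. Hence at least two accepted steps separate $t_k$ from $t_{k+1}$. By Step 4 and (3.2),
$$|V-t_{k+1}|\le(\kappa\theta)^2|F(t_k)|\le\kappa^3\theta^2|V-t_k|.$$
Lemma 3.2 now gives a ladder of length $m$ and gap
$$2\theta-3\theta^2-2\kappa^4\theta^2\ge2\theta-5\kappa^4\theta^2,$$
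contrary to the hypothesis.

Thus there are at most $6|\Sigma|(2m-1)$ rounds, and at most $12m|\Sigma|^3\le N$ phases are begun. At most $N-1$ of the $n-1$ trials are rejected, so at least $n-N$ are accepted. A phase with $r$ accepted steps multiplies $|F|$ by at most $\kappa\theta^r$. Since $|F(0)|\le\kappa$, we obtain (4.1).

*Remark 4.1.* The algorithm also gives approximate solutions. Indeed,
$$\min_y \frac{f(x(t),y)}{g(x(t),y)}\ge t-|F(t)|\ge V-2|F(t)|.$$
So $x(t)$, together with a minimizing $y$, is $2|F(t)|$-optimal in the sense of [18]. The algorithm is designed for the asymptotic bound, and we make no claim about its efficiency for small $n$.

**5. A Lower Bound for Triangular Denominators.** Let $T_m$ be the matrix of order $m$ with entries $1$ for $i<j$ and $0$ for $i\ge j$. Let $\mathbf 1$ be the matrix of ones, and put
$$G(m,\omega)=\mathbf 1+(\omega-1)T_m,\qquad\omega>1.$$
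We construct the numerator while the procedure runs, in the manner of the resisting oracles of Nemirovski and Yudin [14].

THEOREM 5.1. *Let $m=n+2$, let $X=Y$ be the unit simplex of $R^m$, and let $g(x,y)=x^{\mathsf T}Gy$ with $G=G(m,\omega)$. For every procedure making $n$ calls, there are a numerator $f(x,y)=x^{\mathsf T}Ay$ with $V\in[0,1]$, a starting pair and admissible answers such that*
$$|\hat V-V|\ge\tfrac12\rho^{\,n},\qquad\rho=\frac{\omega-1}{2\omega}.$$

*Proof.* After $k$ calls we shall have a set $J_k$ of $n+1-k$ consecutive indices and an interval $[\alpha_k,\beta_k]\subseteq[0,1]$ of length $\rho^k$. All entries of $A$ outside $J_k\times J_k$ will be fixed, and the following will hold.

a) For $i\notin J_k$, the entries $A_{ij}$ and $G_{ij}$ do not depend on $j\in J_k$, and their ratio is at most $\alpha_k$.

b) For $j\notin J_k$, the entries $A_{ij}$ and $G_{ij}$ do not depend on $i\in J_k$, and their ratio is at least $\beta_k$.

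c) The points $x_0,y_0,\dots,x_k,y_k$ vanish on $J_k$. The answers given so far are admissible however $A$ is completed.

The assertions about $G_{ij}$ alone are automatic, because $J_k$ consists of consecutive indices. By c), the maps $a_k$ and $b_k$ involve only fixed entries. So the next call does not depend on the completion.

At the start let $x_0=y_0$ be the first vertex, $J_0=\{2,\dots,m\}$ and $[\alpha_0,\beta_0]=[0,1]$. Put $A_{1j}=0$ for all $j$, and $A_{i1}=1$ for $i\ge2$.

Let the next call use $t$ and $\Psi$. We choose an index $l$, a number $c$ and a new interval as follows.

i) If $t\le(\alpha_k+\beta_k)/2$, take $l=\min J_k$, $c=\beta_k-t$ and $[\alpha_{k+1},\beta_{k+1}]=[\beta_k-\rho^{k+1},\beta_k]$.

ii) Otherwise take $l=\max J_k$, $c=\alpha_k-t$ and $[\alpha_{k+1},\beta_{k+1}]=[\alpha_k,\alpha_k+\rho^{k+1}]$.

Put $J_{k+1}=J_k\setminus\{l\}$ and
$$A_{ij}=tG_{ij}+c\qquad\text{for }i,j\in J_k\text{ with }i=l\text{ or }j=l.\tag{5.1}$$

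In both cases $|c|\ge\rho^k/2$, so $|c|(1-1/\omega)\ge\rho^{k+1}$. Let $i,j\in J_{k+1}$. In case i),
$$\frac{A_{lj}}{G_{lj}}=t+\frac c\omega=\beta_k-c\Big(1-\frac1\omega\Big)\le\alpha_{k+1},\qquad\frac{A_{il}}{G_{il}}=t+c=\beta_{k+1}.$$
In case ii),
$$\frac{A_{lj}}{G_{lj}}=t+c=\alpha_{k+1},\qquad\frac{A_{il}}{G_{il}}=t+\frac c\omega=\alpha_k+|c|\Big(1-\frac1\omega\Big)\ge\beta_{k+1}.$$
Since the intervals are nested, a) and b) are preserved.

It remains to answer the call. Let $P$ be the map of the simplex that transfers all weight from $J_{k+1}$ to the index $l$. By a)–c) at stage $k$,
$$a_k(Px)=a_k(x),\qquad b_k(Py)=b_k(y).$$
By a), b) and (5.1), each row and each column of $A-tG$ with index outside $J_{k+1}$ is constant on $J_k$. Hence, for every completion of $A$, the objective $\Phi$ of (2.2) satisfies
$$\Phi(Px,y)=\Phi(Px,Py)=\Phi(x,Py).\tag{5.2}$$

The restriction of $\Phi$ to $PX\times PY$ involves only fixed entries. From (5.2),
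$$\min_y\Phi(x,y)\le\min_y\Phi(Px,Py)=\min_y\Phi(Px,y).$$
So the restricted problem has the same max-min value as (2.2), and its optimal solutions are optimal for (2.2). By symmetry, the two min-max values also agree. Thus the restricted problem has a saddle point iff (2.2) has one, and by (5.2) its saddle points are saddle points of (2.2). We answer with an optimal solution of the restricted problem, choosing a saddle point if there is one. This preserves c).

After $n$ calls, $J_n$ consists of one index $l$. Take any $z\in[\alpha_n,\beta_n]$ and put $A_{ll}=z$; recall that $G_{ll}=1$. By a) and b), column $l$ of $A-zG$ is nonpositive and row $l$ is nonnegative. Therefore $F(z)=0$, that is, $V=z$. The estimate $\hat V$ does not depend on $z$, so one of the choices $z=\alpha_n$, $z=\beta_n$ gives an error of at least $\rho^n/2$.

To apply the theorem we must place $G$ in a given class. For a matrix $M$, let $\gamma_Z(M)$ be the infimum of $\max_i\|u_i\|\max_j\|v_j\|$ over all representations $M_{ij}=\langle u_i,v_j\rangle$ with $u_i\in Z$ and $v_j\in Z^*$. Such a representation extends affinely from the vertices to the simplices, which gives the following.

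**Consequence 5.1.** *If $\gamma_Z(G(n+2,\omega))<\kappa$, then $E_n(Z,\kappa)\ge\frac12\left(\frac{\omega-1}{2\omega}\right)^n$.*

We shall also use a comparison between spaces. Suppose that $Z'$ is finitely representable in $Z$, that is, its finite-dimensional subspaces embed almost isometrically in $Z$. Embedding the span of the $u_i$ and extending the $v_j$ by the Hahn–Banach theorem, we get
$$\gamma_Z\le\gamma_{Z'}.\tag{5.3}$$

**6. Denominators Bounded in $\ell_p$.** Let $1<p<\infty$. We need an upper bound for the gap of a ladder, and a factorization of $T_m$ that matches it.

Testing triangular matrices against the Hilbert kernel goes back to Kwapień and Pełczyński [12]. For $p=2$, the constant $\pi/2$ appears in the discrepancy of the greater-than matrix, found by Srinivasan and Yehudayoff [17]. Lemmas 6.2 and 6.3 are $\ell_p$ counterparts of their two bounds. The first must also exploit the condition $g\ge1$, in order to give $\kappa-1$ in place of $\kappa$.

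We use the following results of Pichorides [15] (see also [10]). The Hilbert transform
$$\mathcal H\varphi(\tau)=\frac1\pi\,\mathrm{p.v.}\!\int\varphi(\tau-r)\,\frac{dr}r$$
has norm $K_p$ on real $L_p(R)$. For $1<p\le2$, when $K_p=\tan(\pi/2p)$, the function $\Theta(a+ib)=\operatorname{Re}(|a|+ib)^p$ is subharmonic in the plane, and there is $B_p>0$ such that
$$|b|^p\le K_p^p|a|^p-B_p\Theta(a+ib)\qquad\text{for all real }a,b.\tag{6.1}$$

For a function $w$ on the circle with normalized measure, let $\bar w$ be its mean and $\tilde w$ its conjugate function,
$$\tilde w(\tau)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_0^{2\pi}w(r)\cot\frac{\tau-r}2\,dr.$$
Pichorides's argument allows a multiple of the mean to be added at no cost.

LEMMA 6.1. *For every $w$ in $L_p$ of the circle, with values in $R$ or in $\ell_p$,*
$$\|\tilde w\pm K_p\bar w\|_p\le K_p\|w\|_p.$$

*Proof.* Let $p\le2$, and let $w$ be a real trigonometric polynomial. Then $w+i(\tilde w\pm K_p\bar w)$ is the boundary value of an analytic polynomial whose value at the origin is $\bar w(1\pm iK_p)$. The function $\Theta$ vanishes at this value, because $\arctan K_p=\pi/2p$. By subharmonicity, the mean of $\Theta$ over the boundary values is nonnegative. Integrating (6.1) gives the inequality.

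It extends to $L_p$ by density. It extends to $p>2$ by duality, since conjugation is antisymmetric and $K_p=K_{p'}$. For values in $\ell_p$, add the $p$-th powers over the coordinates.

LEMMA 6.2. *Every ladder of length $m$ of a problem in $\mathcal B(\ell_p,\kappa)$ has gap*
$$\Delta\le(1+o(1))\,\frac{\pi K_p(\kappa-1)}{\ln m}\qquad(m\to\infty),$$
*uniformly over the class.*

*Proof.* Put $d_{kl}=g(x^k,y^l)-g(x^l,y^k)$. This matrix is antisymmetric, $|d_{kl}|\le\kappa-1$, and $d_{kl}\ge\Delta$ for $k<l$.

Let $D=\lfloor m/\ln m\rfloor$, and divide $[0,2\pi)$ into consecutive equal arcs $I_1,\dots,I_{2D}$. Choose $\xi$ and $\zeta$ independently and uniformly in $\{0,\dots,m-D\}$. Put $\nu(i)=\xi+i$ for $i\le D$, and $\nu(i)=\zeta+i-D$ for $i>D$. Define step functions by
$$U=u(x^{\nu(i)}),\qquad W=v(y^{\nu(i)})\qquad\text{on }I_i.$$

By Lemma 6.1 and Hölder's inequality, the mean of $\langle\tilde U+K_p\bar U,W\rangle$ is at most $K_p\kappa$. Also $\langle\bar U,\bar W\rangle\ge1$, since it is an average of values of $g$. So the mean of $\langle\tilde U,W\rangle$ is at most $K_p(\kappa-1)$. By the antisymmetry of conjugation, this reads
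$$\sum_{i<j}c_{ij}\,d_{\nu(i)\nu(j)}\le K_p(\kappa-1),\qquad c_{ij}=\frac1{4\pi^2}\int_{r\in I_i}\int_{\tau\in I_j}\cot\frac{\tau-r}2\,d\tau\,dr.\tag{6.2}$$

If $i<j$ belong to the same half of the circle, then $c_{ij}>0$ and $d_{\nu(i)\nu(j)}\ge\Delta$. Points at distance greater than $\pi/D$ lie in different arcs. Hence, for each half, the sum of these $c_{ij}$ is at least
$$\frac1{4\pi^2}\int_{\pi/D}^{\pi}(\pi-r)\cot\frac r2\,dr=\frac{\ln D}{2\pi}+O(1).$$

Now let $i\le D<j$. The distribution of $(\nu(i),\nu(j))$ is within total variation distance $2D/m$ of the uniform distribution on $\{1,\dots,m\}^2$, under which $d$ has mean zero. So the expectation of $d_{\nu(i)\nu(j)}$ has modulus at most $4(\kappa-1)D/m$. The sum of $|c_{ij}|$ over these pairs is bounded by an absolute constant, because $|\cot((\tau-r)/2)|$ is integrable on $[0,\pi]\times[\pi,2\pi]$.

Taking expectations in (6.2), we obtain
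$$\Delta\Big(\frac{\ln D}{\pi}-O(1)\Big)\le(\kappa-1)\big(K_p+O(D/m)\big).$$
Since $D/m\to0$ and $\ln D/\ln m\to1$, the lemma follows.

Write $\gamma_p$ for $\gamma_{\ell_p}$. It is a norm on the matrices of a given order. Indeed, a representation of size $\lambda$ can be scaled so that $\|u_i\|\le\lambda^{1/p}$ and $\|v_j\|\le\lambda^{1/p'}$, and direct sums then give the triangle inequality. For a matrix of rank one, $\gamma_p$ is the largest modulus of an entry.

LEMMA 6.3. *As $m\to\infty$,*
$$\gamma_p(T_m)\le(1+o(1))\,\frac{\ln m}{\pi K_p}.$$

*Proof.* Choose real Schwartz functions $\varphi,\psi$ with $\|\varphi\|_p=\|\psi\|_{p'}=1$ such that $K=\int(\mathcal H\varphi)\psi>0$ is as close to $K_p$ as we wish. Below, $C$ denotes constants depending only on $\varphi$ and $\psi$. The function
$$k(r)=\frac12\int\big(\varphi(\tau-r)-\varphi(\tau+r)\big)\psi(\tau)\,d\tau$$
is an odd Schwartz function, and $\int_0^\infty k(r)\,dr/r=\pi K/2$. Define matrices of order $m$ by $M(r)_{ij}=k((j-i)r)$ and $S_{ij}=\operatorname{sign}(j-i)$. Then
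$$\frac{\pi K}2\,S=\int_0^\infty M(r)\,\frac{dr}r.\tag{6.3}$$
We estimate $\gamma_p(M(r))$ in three ways.

i) $\gamma_p(M(r))\le1$. Indeed, $M(r)$ is half the difference of the two matrices with entries $\int\varphi(\tau\pm ir)\psi(\tau\pm jr)\,d\tau$, where $i,j$ are the row and column indices. Each has a representation of size $1$ in $L_p(R)$. This space is finitely representable in $\ell_p$, so (5.3) applies.

ii) $\gamma_p(M(r))\le Cr^{-2}$. The indicator matrix of any one diagonal has $\gamma_p\le1$, as unit coordinate vectors show. Hence $\gamma_p(M(r))\le\sum_{d\ne0}|k(dr)|\le Cr^{-2}$.

iii) $\gamma_p(M(r))\le Cmr$. Write $k(r)=\int w(\xi)\sin(\xi r)\,d\xi$ with a real Schwartz function $w$. The matrix with entries
$$\sin(\xi(j-i)r)=\sin(\xi jr)\cos(\xi ir)-\cos(\xi jr)\sin(\xi ir)$$
is a difference of two matrices of rank at most one, with entries of modulus at most $|\xi|mr$. Integration against $|w(\xi)|$ gives the bound.

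In (6.3) use iii) for $r\le1/m$, i) for $1/m\le r\le1$, and ii) for $r\ge1$. This gives
$$\frac{\pi K}2\,\gamma_p(S)\le\ln m+C.$$
Finally, $T_m=(\mathbf 1-I+S)/2$, so $\gamma_p(T_m)\le1+(\ln m+C)/(\pi K)$. Let $m\to\infty$ and then $K\to K_p$.

THEOREM 6.1. *For $1<p<\infty$ and $\kappa>1$,*
$$\lim_{n\to\infty}(\ln n)\,E_n(\ell_p,\kappa)^{1/n}=\frac\pi2K_p(\kappa-1).$$

*Proof.* For the upper bound, fix $\eta>0$ and put
$$\theta=(1+\eta)\frac{\pi K_p(\kappa-1)}{2\ln n},\qquad m=\Big\lfloor\frac n{(\ln n)^8}\Big\rfloor .$$
Then
$$2\theta-5\kappa^4\theta^2=(1+\eta+o(1))\,\frac{\pi K_p(\kappa-1)}{\ln m}.$$
By Lemma 6.2, for large $n$ Theorem 4.1 applies to every problem of the class. Here $N=O(n/(\ln n)^2)$, so $N\ln(\kappa/\theta)=o(n)$. Thus (4.1) gives $E_n^{1/n}\le(1+o(1))\theta$. Now let $\eta\to0$.

For the lower bound, put $\gamma=\gamma_p(T_{n+2})$ and $\omega=1+(\kappa-1)/(\gamma+1)$. Then
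$$\gamma_p(G(n+2,\omega))\le1+(\omega-1)\gamma<\kappa.$$
By Consequence 5.1,
$$E_n(\ell_p,\kappa)\ge\frac12\left(\frac{\kappa-1}{2(\gamma+\kappa)}\right)^n,\tag{6.4}$$
and Lemma 6.3 completes the proof.

In particular, $-\ln E_n(\ell_p,\kappa)=n(\ln\ln n+O(1))$. Inverting this relation, we obtain the following.

**Consequence 6.1.** *Fix $1<p<\infty$ and $\kappa>1$. The least number of calls with which a procedure of Definition 2.2 finds $V$ within $\varepsilon$, for all problems in $\mathcal B(\ell_p,\kappa)$, is*
$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$

**7. Denominators Bounded in an Arbitrary Space.** A Banach space is *super-reflexive* if every Banach space finitely representable in it is reflexive. The spaces $\ell_p$ with $1<p<\infty$ are super-reflexive, while $\ell_1$ and $\ell_\infty$ are not. By a theorem of James [11] (see also [3, Part 4]), each of the following conditions is equivalent to $Z$ *not* being super-reflexive.

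*J1)* There is $\varepsilon>0$ such that, for every $m$, the unit ball of $Z$ contains points $z_1,\dots,z_m$ with
$$\operatorname{dist}\big(\operatorname{conv}\{z_1,\dots,z_k\},\operatorname{conv}\{z_{k+1},\dots,z_m\}\big)\ge\varepsilon\qquad\text{for }1\le k<m.$$

*J2)* For every $\vartheta\in(0,1)$ and every $m$, there are $z_1,\dots,z_m$ in the unit ball of $Z$ and $z_1^*,\dots,z_m^*$ in the unit ball of $Z^*$ such that $\langle z_i,z_j^*\rangle$ equals $\vartheta$ for $i\le j$ and $0$ for $i>j$.

THEOREM 7.1. *Let $\kappa>1$.*

*i) If $Z$ is super-reflexive, then $E_n(Z,\kappa)^{1/n}\to0$.*

*ii) If $Z$ is not super-reflexive, then for every $n$,*
$$E_n(Z,\kappa)=\frac12\left(\frac{\kappa-1}{2\kappa}\right)^n.$$

*iii) If $Z$ is infinite-dimensional, then $\liminf_{n\to\infty}(\ln n)E_n(Z,\kappa)^{1/n}\ge\frac\pi2(\kappa-1)$.*

*Proof.* i) Fix $0<\theta\le1/(5\kappa^4)$ and let $\Delta=2\theta-5\kappa^4\theta^2>0$. Given a ladder of gap $\Delta$, put $z_i=u(x^i)$. The functional $v(y^{k+1})$ has norm at most $\kappa$ and separates the two convex hulls in J1) by $\Delta$. Their distance is therefore at least $\Delta/\kappa$.

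Since J1) fails, there is an $m$ such that no problem of the class has a ladder of length $m$ and gap $\Delta$. Theorem 4.1 gives $\limsup E_n^{1/n}\le\theta$, and $\theta$ may be taken arbitrarily small.

ii) The upper bound comes from the familiar interval method (cf. [4]). Suppose that $V\in[t-r,t+r]$, and compute $F(t)$. Its sign shows on which side of $t$ the value lies. By (3.2),
$$|F(t)|/\kappa\le|V-t|\le\min(r,|F(t)|).$$
This confines $V$ to an interval of length at most $(1-1/\kappa)r$. Starting from $[0,1]$ and returning the last midpoint gives the stated error.

For the lower bound, let $1<\omega<\kappa$ and $\omega/\kappa<\vartheta<1$. Apply J2) with $m=n+2$, and put $z_0^*=0$. Then
$$G(m,\omega)_{ij}=\Big\langle z_i,\ \frac{z_m^*+(\omega-1)z_{j-1}^*}{\vartheta}\Big\rangle ,$$
so $\gamma_Z(G(m,\omega))\le\omega/\vartheta<\kappa$. Apply Consequence 5.1 and let $\omega\to\kappa$.

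iii) By Dvoretzky's theorem [9], $\ell_2$ is finitely representable in every infinite-dimensional Banach space. By (5.3), the lower bound (6.4) for $p=2$ therefore holds for $Z$ as well.

*Remark 7.1.* By part ii) with $Z=\ell_\infty$, two-sided bounds on $g$, as assumed in [18], allow no dimension-free improvement on the interval method within Definition 2.2. By part iii), no infinite-dimensional space gives a better asymptotic constant than $\ell_2$. The problems of Theorem 5.1 have $n+2$ variables for each player, so these lower bounds do not exclude faster convergence in a fixed dimension.
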